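\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib,enumerate,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}

\title{Pass-Through at Finite Market Shares in Multiproduct Oligopoly with Logit and CES Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koh (2026) simplifies multiproduct pass-through with a Neumann series, which he shows always converges under plain logit, and with a group-average formula, which holds under nested logit as all inside shares vanish. This paper extends both results to every Bertrand equilibrium under nested logit or nested CES demand, with one layer of nests, a common price coefficient, constant marginal costs, and arbitrary ownership. A single expansion contains the two as special cases. Its relative error after $K$ corrections is at most $\bar s\min\{\bar s,1/2\}^K$, where $\bar s$ is the largest firm share, and the ratio one-half is best possible. Koh's own series converges in these models whenever $\bar s\le1/3$, and no larger threshold is valid. It also converges under mixed logit with a common price coefficient and arbitrary tastes when buyer-weighted firm shares are at most one-third. In the nested models, the error of the group-average formula is of order $\bar s$, uniformly in the number of products, the nesting parameters, and the outside share.
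\end{abstract}

\section{Introduction}

A tax on one product moves the prices of many. The seller revises the rest of its product line, rivals react, and the seller reacts to them in turn. The pass-through matrix records the end result, and it is the main input to first-order analyses of incidence and mergers \citep{weyl,jaffe}. Because it is the inverse of a large system, its economic content is hard to read without some simplification.

\citet{koh} provides two. The first expands the matrix around the diagonal of the pricing Jacobian. It requires a contraction condition, which he verifies for multinomial logit. The second expresses nested-logit responses through cost averages within firm--nest groups. It is a limit in which the product set is fixed and the outside option takes the whole market, and it comes with no error bound at positive shares. One guarantee thus excludes nesting and the other excludes market shares. An estimated model ordinarily has both.

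This paper removes the two restrictions together. I study nested logit and nested CES demand with one layer of nests, a common price coefficient, and constant marginal costs. Nesting parameters may differ across nests, and portfolios may overlap nests in any way. The main result (Proposition~\ref{p:main}) is an exact formula for pass-through and an expansion of it that converges at every equilibrium. Each additional term cuts the error bound at least in half, however concentrated the market and however close the substitutes. Under plain logit the expansion coincides with Koh's. The guarantee improves on his there too, since his bound on the ratio can be arbitrarily close to one.

The second result determines how far the original diagonal expansion reaches (Proposition~\ref{p:third}). It converges in the nested models if no firm has more than one-third of the potential market. The threshold is sharp, and every positive nesting parameter admits a nested-logit equilibrium at which the series diverges. The same constant is sufficient under mixed logit with a common price coefficient and any distribution of tastes, once a firm's share is measured among the buyers of its own products (Proposition~\ref{p:mixed}). In that model it is sharp among locally optimal price vectors, and for Nash equilibria it cannot be raised to $0.34$.

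The third result turns the group-average limit into a bound (Proposition~\ref{p:small}). Its error is at most a constant times the largest firm share, so the formula remains accurate when nests are large and the outside option is negligible, provided firms are small. Its sign predictions are more delicate (Proposition~\ref{p:signs}). They hold at all shares if each firm sells in one nest. When portfolios span nests, they can fail at arbitrarily small shares. All of these results concern derivatives at an equilibrium and do not bound the effect of a large cost change.

\subsection{Related Literature}

The closest work is \citet{koh}, specifically his Proposition~2, Example~1, and Corollary~1. The diagonal expansion and the nested-logit group-average formula are his. Earlier, \citet{moorthy} derived a matrix formula for retail pass-through and signed its entries in a nested-logit duopoly in which each retailer owns a nest.

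\citet{ns18,ns25} use aggregation to analyze logit and CES oligopoly, including nested versions with restricted overlap between firms and nests. \citet{garrido} allows arbitrary overlap under nested logit and CES. He proves existence, studies extremal equilibria, and shows that the first-order conditions identify the costs that rationalize observed prices. The common group markups and the sufficiency of first-order conditions in Lemma~\ref{l:markup} belong to this literature, and I include a proof only for completeness. The contribution here concerns the derivatives of equilibrium prices and their approximation.

For single-product firms that are large in a sector but negligible in the economy, as in \citet{ab}, price changes are known to be weighted averages of own cost changes and a sector index \citep{aik,bcg}. My within-nest operator has that form. Proposition~\ref{p:small} bounds the error from using it when firms span sectors and are not negligible.

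For mixed logit with single-product firms, \citet{aaf} obtain existence when each firm's share of every consumer segment is below one-half at specified prices. They obtain uniqueness under a tighter cap, which I recall to be one-third. Proposition~\ref{p:mixed} has a different conclusion, allows multiproduct firms, and restricts only an average over buyers. For single-product firms, that average is the normalized remainder in the elasticity approximation of \citet{gold}. The use of weighted diagonal dominance to prove convergence of a diagonal splitting is classical \citep{varga}.

Section~\ref{s:setup} sets out the model and Section~\ref{s:char} linearizes it. Sections~\ref{s:series} and~\ref{s:small} treat the series and the small-share formula. Section~\ref{s:signs} applies the results to the direction of spillovers, and Section~\ref{s:conc} concludes. Proofs are in the appendix.

\section{Setup}\label{s:setup}

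\subsection{Model}

A finite set of products is partitioned into nests $g$ and, separately, into firms $f$. A nonempty intersection of a firm and a nest is a \emph{group}, written $fg$. Nest $g$ has parameter $\sigma_g\in[0,1)$, and $\lambda_g=1-\sigma_g$. The share of product $j\in g$ is $s_j=s_gz_j$, where
\[
V_g=\sum_{k\in g}e^{(\delta_k-p_k)/\lambda_g},\qquad
z_j=\frac{e^{(\delta_j-p_j)/\lambda_g}}{V_g},\qquad
s_g=\frac{V_g^{\lambda_g}}{1+\sum_{g'}V_{g'}^{\lambda_{g'}}}.
\]
Let $s_0>0$ be the outside share, and let $s_f$ and $s_{fg}$ be the total shares of a firm and a group. The firm's share of a nest is $S_{fg}=s_{fg}/s_g$, which is zero if it sells nothing there. Write
\[
\bar s=\max_f s_f .
\]
Firm $f$ chooses its prices to maximize
\[
\pi_f=\sum_{j\in f}s_j\,\psi(p_j-c_j),\qquad
\psi(m)=\begin{cases}m,&\nu=0,\\ (1-e^{-\nu m})/\nu,&\nu>0,\end{cases}
\]
so that $\psi'=1-\nu\psi>0$.

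The case $\nu=0$ is nested logit, with money measured so that the common price coefficient is one. The case $\nu>0$ is nested CES with fixed total expenditure. There, $p_j$ and $c_j$ are log price and log marginal cost divided by $\nu$, the $s_j$ are expenditure shares, and $\nu\psi$ is the Lerner index. The elasticity of substitution is $1+1/\nu$ across nests and $1+1/(\nu\lambda_g)$ within nest $g$. I call these two cases the \emph{nested models}.

An equilibrium is a Nash equilibrium with finite prices. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $\rho$ is the spectral radius, and vector inequalities are componentwise.

\subsection{The Pass-Through Matrix and Its Diagonal Expansion}

Write the first-order conditions as $\varphi(p,c)=0$, and let $J$ and $\Lambda$ be their derivatives with respect to $p$ and $c$. When $J$ is nonsingular, the pass-through matrix is $\Psi=-J^{-1}\Lambda$. It measures unit pass-through under logit and percentage pass-through under CES.

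Let $A$ be the diagonal of $J$ and set $T=I-A^{-1}J$. The order-$K$ \emph{diagonal expansion} of \citet[Proposition~2]{koh} is
\begin{equation}\label{e:diag}
\Psi^D_K=-\sum_{m=0}^KT^mA^{-1}\Lambda=(I-T^{K+1})\Psi .
\end{equation}
Rescaling the first-order conditions leaves $T$ and $\Psi^D_K$ unchanged at a solution. Passing from price levels to logarithms replaces $T$ by a similar matrix. Convergence therefore does not depend on either choice. If $\Psi$ is invertible, $\Psi^D_K\to\Psi$ exactly when $\rho(T)<1$.

\subsection{Equilibrium Markups}

Define
\[
\mu_f=1+\pi_f,\qquad e_{fg}=1-\sigma_gS_{fg}+\nu\lambda_g,\qquad
d_{fg}=1-\sigma_gS_{fg}-\nu\lambda_g\pi_f .
\]
Under nested logit, $d_{fg}$ and $e_{fg}$ coincide.

\begin{lemma}[Group markups]\label{l:markup}
In the nested models:
\begin{enumerate}[(i)]
\item The first-order conditions hold if and only if $\psi(p_j-c_j)=\lambda_g\mu_f/e_{fg}$ for every group $fg$ and every $j\in fg$.
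\item At a solution, $\pi_f>0$, $1-\nu\pi_f>0$, and $\psi'(p_j-c_j)=d_{fg}/e_{fg}$. Moreover,
\begin{equation}\label{e:gamma}
d_{fg}\ge(1-\sigma_gS_{fg})(1-\nu\pi_f),\qquad
1\le\gamma_{fg}:=\frac{\mu_f(1-\sigma_gS_{fg})}{d_{fg}}\le\frac1{1-s_f}.
\end{equation}
\item Every solution is an equilibrium. For any costs, every vector of positive shares with $s_0>0$ is an equilibrium outcome for some $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{a:markup}.\end{proof}

Part (iii) allows examples to be specified directly by their shares.

\section{Characterization of Pass-Through}\label{s:char}

Fix an equilibrium. For a product-level vector $x$, let $\bar x$ be the vector of group averages, $\bar x_{fg}=\sum_{j\in fg}s_jx_j/s_{fg}$. Define
\begin{equation}\label{e:coef}
a^*_{fg}=\frac{\sigma_gS_{fg}}{(1-\sigma_gS_{fg})e_{fg}},\quad
a_{fg}=\gamma_{fg}a^*_{fg},\quad
\chi_{fg}=\frac1{1+a_{fg}},\quad
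\beta_{fg}=\frac{\lambda_g(1-\nu\pi_f)}{d_{fg}} .
\end{equation}
Four nonnegative matrices describe the price response. The first averages a group-level vector within each nest:
\begin{equation}\label{e:P}
(Pv)_{fg}=\chi_{fg}v_{fg}+(1-\chi_{fg})
\frac{\sum_{f'}S_{f'g}\chi_{f'g}v_{f'g}}{\sum_{f'}S_{f'g}\chi_{f'g}} .
\end{equation}
The second maps a firm-level vector to groups, $(By)_{fg}=\beta_{fg}y_f$. The last two map group-level vectors to firms:
\begin{equation}\label{e:WR}
(Wv)_f=\sum_g\frac{s_{fg}\,d_{fg}}{(1-\nu\pi_f)e_{fg}}\,v_{fg},\qquad
(Rv)_f=\sum_{f'\ne f}\sum_g\frac{s_{f'g}}{1-\nu\pi_f}
\Bigl(\pi_f+\frac{\sigma_gS_{fg}\mu_f}{e_{fg}}\Bigr)v_{f'g}.
\end{equation}
All four can be computed from shares, ownership, and the parameters $\sigma_g$ and $\nu$.

\begin{lemma}[The linearized pricing system]\label{l:lin}
At an equilibrium of the nested models, $Jx+\Lambda h=0$ if and only if
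\begin{equation}\label{e:lin}
x_j=h_j-\bar h_{fg}+\bar x_{fg}\quad(j\in fg),\qquad
\bar x=P(\bar h+By),\quad\text{where } y=R\bar x-W\bar h .
\end{equation}
The matrix $\Lambda$ is nonsingular, and
\begin{equation}\label{e:rows}
P\one=\one,\qquad 0<\beta_{fg}\le1,\qquad 0\le(R\one)_f<(W\one)_f\le s_f .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{a:lin}.\end{proof}

The number $y_f$ equals $d\pi_f/(1-\nu\pi_f)$, the normalized change in firm $f$'s profit. It falls with the firm's own costs through $W$ and rises with rivals' prices through $R$. Nests communicate only through these profit changes. Interaction inside a nest may be very strong, but $P$ resolves it exactly and merely takes averages. What remains is a feedback whose strength is limited by firm shares.

\section{Finite-Series Approximation of the Pass-Through Matrix}\label{s:series}

\subsection{An Expansion Valid at Every Nested Equilibrium}

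Let $Q=PBR$ and $N=RPB$. The matrix $N$ has one row and one column per firm. Define the order-$K$ \emph{group expansion} by
\[
(\Psi^G_Kh)_j=h_j-\bar h_{fg}+\Bigl[\sum_{m=0}^KQ^mP(I-BW)\bar h\Bigr]_{fg},\qquad j\in fg .
\]
Computing it takes only weighted sums.

\begin{proposition}[Exact pass-through and uniform convergence]\label{p:main}
Consider any equilibrium of the nested models, and let $r=\min\{\bar s,1/2\}$.
\begin{enumerate}[(i)]
\item $J$ is nonsingular, and for $j\in fg$,
\begin{equation}\label{e:exact}
(\Psi h)_j=h_j-\bar h_{fg}+\bigl[P\bar h+PB(I-N)^{-1}(RP-W)\bar h\bigr]_{fg}.
\end{equation}
\item $\rho(Q)\le r$, and for every cost direction $h$ and every $K\ge0$,
\begin{equation}\label{e:main}
\|(\Psi-\Psi^G_K)h\|\le\bar s\,r^K\,\|\Psi h\| .
\end{equation}
\item For each $n\ge2$ there is a sequence of $n$-firm logit equilibria along which $\bar s$ and $\rho(Q)$ tend to $1/n$ and, for $h=\one$ and each $K$, the ratio of the two sides of \eqref{e:main} tends to one. In particular, the constant $1/2$ cannot be lowered.
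\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

No regularity or contraction condition is assumed. The bound does not involve the nesting parameters or the number of products. If no firm exceeds ten percent of the potential market, one correction recovers the response to every shock with a relative error of at most one percent.

Under plain logit, $P=I$, $\beta_{fg}=1$, and $\pi_f=s_f/(1-s_f)$. Then $\Psi^G_K$ is exactly the series in \citet[Example~1]{koh}. His bound on its ratio is $\max_fs_f(1-s_0-s_f)/(1-s_f)$, which can approach one when a firm dominates. The cap at one-half reflects that feedback must make a round trip. A dominant firm responds strongly to its rivals, but they are then small and respond weakly. Nesting complicates this reasoning, because a small rival can dominate a nest and follow the leader closely there. The proof shows that in such a nest the leader's price is correspondingly insensitive to its profit elsewhere.

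\subsection{A Sharp Threshold for the Diagonal Expansion}

The diagonal expansion treats within-nest interactions as corrections, and this can make it diverge.

\begin{proposition}[The one-third threshold]\label{p:third}
\leavevmode
\begin{enumerate}[(i)]
\item At every equilibrium of the nested models with $\bar s\le1/3$, $A$ is invertible and $\rho(T)<1$. With $\eta=1-(1-\max_g\sigma_g)(1-3\bar s)$,
\[
\|(\Psi-\Psi^D_K)h\|\le3\eta^{K+1}\|\Psi h\| .
\]
\item For every $s>1/3$ there is a nested-logit equilibrium with $\bar s\le s$ and $\rho(T)>1$. The same holds for nested CES when $\nu$ is small enough, given $s$.
\item For every $\sigma\in(0,1)$ there is a nested-logit equilibrium with all $\sigma_g=\sigma$ and $\rho(T)>1$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:third}.\end{proof}

A firm with high profit elsewhere charges high markups in a contested nest. Its own prices in that nest can then be substitutes in its profit function: raising one lowers the gain from raising the others. The diagonal expansion adjusts each price as though the others stayed fixed, and so it overshoots. With two firms above one-third, the overshooting can grow from round to round, even in a nest with an arbitrarily small share of the market. The group expansion still converges at those equilibria.

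\subsection{Heterogeneous Tastes}

In this subsection only, demand is mixed logit with a common price coefficient. Type $i$ buys product $j$ with probability
\[
s_{ij}=\frac{e^{\delta_{ij}-p_j}}{1+\sum_ke^{\delta_{ik}-p_k}},
\]
where the taste vector $\delta_i$ has an arbitrary distribution. Shares are $s_j=\mathbb E[s_{ij}]$, and profits are $\sum_{j\in f}(p_j-c_j)s_j$. Let $\mathbb E_j[Z]=\mathbb E[s_{ij}Z]/s_j$ be the average over buyers of $j$, and define
\[
\theta=\max_f\max_{j\in f}\ \mathbb E_j\Bigl[\sum_{l\in f}s_{il}\Bigr].
\]
The expectation is the probability that a buyer of $j$ would return to the same firm after a fresh draw of logit shocks. Without heterogeneity, $\theta=\bar s$.

\begin{proposition}[Mixed logit with a common price coefficient]\label{p:mixed}
\leavevmode
\begin{enumerate}[(i)]
\item At every solution of the first-order conditions with $\theta\le1/3$, $J$ and $A$ are nonsingular and $\|T\|<3\theta$. The diagonal expansion converges, and $\|(\Psi-\Psi^D_K)h\|\le(3\theta)^{K+1}\|\Psi h\|$. If $\theta<1/3$, then also $\|\Psi-I\|\le4\theta/(1-3\theta)$.
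\item Every $\theta\in(1/3,1/2)$ occurs in some market at a price vector where each firm is at a strict local profit maximum and the diagonal expansion diverges. For $\theta=0.34$, that price vector can be taken to be a Nash equilibrium.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:mixed}.\end{proof}

Part (i) allows some consumers to be almost captive, as long as they are not too large a part of any product's customers. The examples in part (ii) combine loyal buyers with shoppers, in the spirit of \citet{varian}. For Nash equilibria they place the best constant in $[1/3,\,0.34]$. I do not determine its exact value.

\section{The Small-Share Formula at Positive Shares}\label{s:small}

Return to the nested models. Let $P^*$ be the operator \eqref{e:P} with $a^*$ in place of $a$, and define
\[
(\Psi^*h)_j=h_j-\bar h_{fg}+(P^*\bar h)_{fg},\qquad j\in fg .
\]
This matrix is block diagonal by nest and uses only within-nest shares. For $\nu=0$ it is the formula in \citet[Corollary~1]{koh}, evaluated at the actual conditional shares.

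\begin{proposition}[Uniform accuracy of group averages]\label{p:small}
At any equilibrium of the nested models, let $\bar s_g$ be the largest market share $s_f$ among firms that sell in nest $g$. For every $j\in g$ and every $h$,
\[
\bigl|(\Psi h-\Psi^*h)_j\bigr|\le\min\Bigl\{\frac4{1-\bar s},\,14\Bigr\}\,\bar s_g\,\|h\| .
\]
The order of the bound is exact: a single-product logit monopolist has $\|\Psi-\Psi^*\|=\bar s$.
\end{proposition}
\begin{proof}See Appendix~\ref{a:small}.\end{proof}

Koh's limit is the case in which all nest shares vanish while products and parameters stay fixed. Here it is enough that $\bar s\to0$. The product set may grow, $\sigma_g$ may tend to one, and the outside share may tend to zero. With every $\sigma_g=0$, we have $\Psi^*=I$. The proposition then gives the identity limits for logit unit pass-through and CES percentage pass-through without fixing the number of products.

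\section{Application: The Direction of Price Spillovers}\label{s:signs}

In Koh's limiting matrix, own pass-through lies in $(0,1]$, off-diagonal entries within a firm are nonpositive, and entries across firms are nonnegative. A common cost change is passed through fully. Lemma~\ref{l:lin} shows what becomes of these predictions at positive shares.

\begin{proposition}[Signs at positive shares]\label{p:signs}
\leavevmode
\begin{enumerate}[(i)]
\item At every equilibrium of the nested models, $1-\bar s\le(\Psi\one)_j<1$ for all $j$.
\item If, in addition, each firm sells in only one nest, then $0<\Psi_{jj}<1$, off-diagonal entries within a firm are negative, and entries across firms are nonnegative.
\item There are four-product nested-logit duopolies with arbitrarily small total inside share in which some $\Psi_{jj}$ exceeds one, some off-diagonal entry within a firm is positive, and some entry across firms is negative. The last two entries link different nests.
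\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:signs}.\end{proof}

In the example for part (iii), one firm sells a minor product that closely constrains its rival in a nest. A cost increase on that product raises the rival's profit and hence all of the rival's prices. The first firm gains from its own cost increase and raises both of its markups.

\section{Conclusion}\label{s:conc}

Under nested logit and nested CES demand, pass-through consists of averaging within nests and feedback through firm profits. Solving the first part exactly leaves a series whose ratio is at most the smaller of one-half and the largest firm share. Firm shares also govern the two simplifications in \citet{koh}. The diagonal expansion is guaranteed to converge up to a share of one-third, and the error of the group-average formula is at most proportional to the largest share. Random price coefficients, deeper nesting, and finite cost changes lie outside these results.

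\part*{Appendix}
\appendix
\section{Proofs}

Subscripts $f$ and $g$ are dropped when a single group is under discussion.

\subsection{Proof of Lemma~\ref{l:markup}}\label{a:markup}

Write $\psi_j=\psi(p_j-c_j)$ and $\Pi_{fg}=\sum_{l\in fg}z_l\psi_l$. For a price change $x$, let $X_g=\sum_{k\in g}z_kx_k$. Then, for $j\in g$,
\begin{equation}\label{e:ds}
d\log z_j=\frac{X_g-x_j}{\lambda_g},\qquad
d\log s_j=\frac{\sigma_gX_g-x_j}{\lambda_g}+\sum_ks_kx_k .
\end{equation}
It follows that, for $k\in g$,
\begin{equation}\label{e:dpi}
\frac{\partial\pi_f}{\partial p_k}=
\begin{cases}s_k\varphi_k/\lambda_g,&k\in f,\\ s_k(\pi_f+\sigma_g\Pi_{fg}/\lambda_g),&k\notin f,\end{cases}
\qquad \varphi_k:=\lambda_g\mu_f+\sigma_g\Pi_{fg}-(1+\nu\lambda_g)\psi_k .
\end{equation}

\paragraph{Part (i).} If $\varphi=0$, then $\psi_j$ is constant within each group. For such margins $\Pi=S\psi$ and $\varphi_j=\lambda\mu-e\psi$. This gives both implications.

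\paragraph{Part (ii).} Let $\vartheta_f=\sum_gs_{fg}\lambda_g/e_{fg}$. Since $e\ge\lambda(1+\nu)$, we have $0<\vartheta_f\le s_f/(1+\nu)$. Part (i) gives $\pi_f=(1+\pi_f)\vartheta_f$, so $\pi_f=\vartheta_f/(1-\vartheta_f)>0$ and
\[
1-\nu\pi_f=\mu_f-(1+\nu)\pi_f\ge(1-s_f)\mu_f>0 .
\]
Next, $\psi'=1-\nu\lambda\mu/e=d/e$. Because $\lambda\le1-\sigma S$, we have $(1-\sigma S)(1-\nu\pi)\le d\le1-\sigma S$. Hence $1\le\gamma\le\mu/(1-\nu\pi)\le1/(1-s_f)$.

\paragraph{Part (iii).} Fix a solution, hold rivals' prices there, and let $\pi^*$ be firm $f$'s profit at the solution. For any prices of firm $f$,
\[
\Bigl(1+\sum_gV_g^{\lambda_g}\Bigr)(\pi_f-\pi^*)=\sum_gG_g-\pi^*,\qquad G_g=V_g^{\lambda_g}(\Pi_{fg}-\pi^*).
\]
The right side is zero at the solution, and $G_g$ depends only on prices in nest $g$. It is enough to show that the solution maximizes each $G_g$. For $j\in fg$,
\[
\frac{\partial G_g}{\partial p_j}=\frac{V_g^{\lambda}z_j}{\lambda}\bigl[\lambda(1+\pi^*)+\sigma\Pi-(1+\nu\lambda)\psi_j\bigr].
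\]
At a stationary point, all products in the group share a markup $m=p_j-c_j$ with $\psi(m)(1-\sigma S(m)+\nu\lambda)=\lambda(1+\pi^*)$. Thus $m>0$. Since $S(m)$ is nonincreasing, the left side is strictly increasing for $m>0$. The solution is therefore the only stationary point.

Now maximize $G_g$ over markups in $[-L,L]$. If product $j$ has markup $L$, the bracket is at most $\lambda[1+\pi^*-(1+\nu)\psi(L)]$. This is negative for large $L$ because $\nu\pi^*<1$. If its markup is $-L$, the bracket is at least $\lambda[1+\pi^*-(1+\nu)\psi(-L)]>0$. For all large $L$ the maximizer is thus interior, so it is the solution.

Finally, given shares, define $\pi_f=\vartheta_f/(1-\vartheta_f)$ and $\psi_j=\lambda_g(1+\pi_f)/e_{fg}$. Then $\sum_{j\in f}s_j\psi_j=\pi_f$. As above $\nu\pi_f<1$, so $\nu\psi_j<1$ and $\psi_j$ lies in the range of $\psi$. Set $p_j=c_j+\psi^{-1}(\psi_j)$. The inversion of \citet{berry}, $\delta_j=p_j+\lambda_g\log z_j+\log(s_g/s_0)$, produces the given shares, and part (i) applies. \qed

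\subsection{Proof of Lemma~\ref{l:lin}}\label{a:lin}

Let prices change by $x$ and costs by $h$. Own-price derivatives of profit vanish, so \eqref{e:dpi} and Lemma~\ref{l:markup} give
\[
d\pi_f=\sum_{k\notin f}\frac{\partial\pi_f}{\partial p_k}x_k-\sum_{l\in f}s_l\psi_l'h_l
=(1-\nu\pi_f)(R\bar x-W\bar h)_f=(1-\nu\pi_f)y_f .
\]
By \eqref{e:ds}, $d\Pi=S\psi'(\bar x-\bar h)+S\psi(X_g-\bar x)/\lambda$. Hence, for $j\in fg$,
\begin{equation}\label{e:dphi}
d\varphi_j=\lambda(1-\nu\pi)y_f+\sigma S\psi'(\bar x_{fg}-\bar h_{fg})
+\frac{\sigma S\mu}{e}(X_g-\bar x_{fg})-(1+\nu\lambda)\psi'(x_j-h_j).
\end{equation}
Only the last term varies within the group. So $d\varphi=0$ if and only if $x_j-h_j=\bar x_{fg}-\bar h_{fg}$ and, after dividing by $e\psi'=d$,
\begin{equation}\label{e:group}
\bar x_{fg}=\bar h_{fg}+\beta_{fg}y_f+a_{fg}(X_g-\bar x_{fg}).
\end{equation}

For any group-level $v$, the equations
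\begin{equation}\label{e:Pchar}
\xi_{fg}=v_{fg}+a_{fg}(\Xi_g-\xi_{fg}),\qquad \Xi_g=\sum_fS_{fg}\xi_{fg},
\end{equation}
are equivalent to $\xi=Pv$. Indeed, they read $\xi=\chi v+(1-\chi)\Xi_g$, and averaging with weights $S_{fg}$ gives $\Xi_g=\sum_fS\chi v/\sum_fS\chi$. The converse follows by the same averaging. This proves \eqref{e:lin}.

If $\Lambda h=0$, differentiating $\varphi_j$ with respect to costs gives
\[
(1+\nu\lambda_g)\psi_j'h_j=\sigma_g\sum_{l\in fg}z_l\psi_l'h_l+\lambda_g\sum_{l\in f}s_l\psi_l'h_l .
\]
Taking $j$ with the largest $|\psi_j'h_j|$ and using $\sigma_g+\lambda_gs_f<1$ shows that $h=0$.

The identity $P\one=\one$ is immediate. Since $d=\sigma(1-S)+\lambda(1-\nu\pi)$, we have $\beta\in(0,1]$. Next, $\sum_{l\in f}s_l\psi_l'=s_f-\nu\pi_f$. By \eqref{e:ds}, $x=\one$ gives $d\log s_j=-s_0$ for all $j$, so $\sum_k\partial\pi_f/\partial p_k=s_f-\nu\pi_f-s_0\pi_f$. Therefore
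\[
(W\one)_f=\frac{s_f-\nu\pi_f}{1-\nu\pi_f}\le s_f,\qquad
(R\one)_f=(W\one)_f-\frac{s_0\pi_f}{1-\nu\pi_f},
\]
which proves \eqref{e:rows}. \qed

\subsection{Proof of Proposition~\ref{p:main}}\label{a:main}

The main step is to show that
\begin{equation}\label{e:power}
\|Q^{K+1}\|\le\bar s\,r^K\qquad(K\ge0).
\end{equation}
Let $\mathbf s$ be the vector of firm shares. All the matrices are nonnegative and $Q^{K+1}=PBN^KR$, so \eqref{e:rows} gives $\|Q^{K+1}\|\le\|N^K\mathbf s\|$. Also $N\one\le\mathbf s\le\bar s\one$. This proves \eqref{e:power} when $\bar s\le1/2$.

Suppose instead that firm 1 has share $\bar s>1/2$. Set
\[
b=\frac1{2\bar s}\in(\tfrac12,1),\qquad w=2(1-\bar s),\qquad\text{so that}\quad b-w=\frac{(1-b)^2}{b}>0 .
\]
Let $v_1=1$ and $v_f=w$ for $f\ne1$. I claim that $Nv\le v/2$. For $f\ne1$, $(Nv)_f\le s_f\le1-\bar s=w/2$. Row 1 of $R$ has sum at most $\bar s$ and weights only rival groups. For that row it suffices to show
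\[
(PBv)_{fg}\le b\qquad\text{whenever } f\ne1 .
\]

Fix such a group and put $t=\sigma_gS_{fg}$ and $a=a_{fg}$. By \eqref{e:P}, $(PBv)_{fg}\le(w+a\Xi)/(1+a)$, where $\Xi$ is a convex combination of the numbers $\beta_{f'g}v_{f'}$ in the nest. We need $a(\Xi-b)\le b-w$. This is clear if $\Xi\le b$. Otherwise $\Xi>w$, so firm 1 sells in the nest and $\Xi\le\beta_{1g}$. Since $\sigma_g(1-S_{1g})\ge t$ and $t+\lambda_g\le1$,
\[
\beta_{1g}=\frac{\lambda_g(1-\nu\pi_1)}{\sigma_g(1-S_{1g})+\lambda_g(1-\nu\pi_1)}\le\frac{\lambda_g}{t+\lambda_g}\le1-t .
\]
By \eqref{e:gamma}, $\gamma_{fg}\le1/(1-s_f)\le1/\bar s=2b$, so $a\le2bt/(1-t)^2$. With $o=t/(1-t)$,
\[
a(\Xi-b)\le\frac{2bt(1-t-b)}{(1-t)^2}=2\,bo\,(1-b-bo)\le\frac{(1-b)^2}2\le b-w .
\]
The claim follows. Moreover $\mathbf s\le\bar sv$, because $1-\bar s\le2\bar s(1-\bar s)$. Hence $N^K\mathbf s\le\bar s\,2^{-K}v$, which completes the proof of \eqref{e:power}.

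\paragraph{Parts (i) and (ii).} Inequality \eqref{e:power} gives $\rho(Q)\le r$. By \eqref{e:lin},
\begin{equation}\label{e:fixed}
\bar x=P(I-BW)\bar h+Q\bar x .
\end{equation}
If $h=0$, then $\bar x=0$ and so $x=0$. Thus $J$ is nonsingular. Equation \eqref{e:lin} also gives $y=Ny+(RP-W)\bar h$, and $\|N\|\le\bar s<1$, which yields \eqref{e:exact}. Iterating \eqref{e:fixed} shows that $((\Psi-\Psi^G_K)h)_j=(Q^{K+1}\bar x)_{fg}$, where $x=\Psi h$. Since $\|\bar x\|\le\|x\|$, \eqref{e:main} follows.

For later use, \eqref{e:power} and \eqref{e:fixed} imply
\begin{equation}\label{e:xbound}
\|\bar x\|\le\Bigl(1+\frac{\bar s}{1-r}\Bigr)(1+\bar s)\|h\|\le\min\Bigl\{\frac{1+\bar s}{1-\bar s},\,6\Bigr\}\|h\| .
\end{equation}

\paragraph{Part (iii).} Take $n$ single-product logit firms, each with share $s<1/n$. Then $Q=R$ and $Q\one=\zeta\one$, where $\zeta=(n-1)s^2/(1-s)=\rho(Q)$. By \eqref{e:fixed}, $\Psi\one=\frac{1-s}{1-\zeta}\one$, so the relative error for $h=\one$ is exactly $\zeta^{K+1}$. As $s\to1/n$, $\zeta\to1/n$. \qed

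\subsection{Proof of Proposition~\ref{p:third}}\label{a:third}

I use the following standard fact. Suppose that $J$ is a nonsingular row rescaling of $M-I$, and that $|M|\omega<\eta\omega$ for a positive vector $\omega$ and some $\eta\le1$. Then $J$ and $A$ are nonsingular. Also $T_{jj}=0$ and $T_{jk}=M_{jk}/(1-M_{jj})$ for $k\ne j$, so
\begin{equation}\label{e:jacobi}
(|T|\omega)_j<\frac{\eta-|M_{jj}|}{1-|M_{jj}|}\,\omega_j\le\eta\,\omega_j .
\end{equation}
In particular, $\rho(T)<\eta$.

Set $h=0$ in \eqref{e:dphi} and divide by $(1+\nu\lambda)\psi'$. Let $\bar x_{-f,g}$ be the share-weighted average of $x$ over rival products in the nest, so that $X_g-\bar x_{fg}=(1-S)(\bar x_{-f,g}-\bar x_{fg})$. The result is $(Mx)_j-x_j$, where
\begin{gather}
(Mx)_j=\tilde\sigma S\bigl[(1-u)\bar x_{fg}+u\,\bar x_{-f,g}\bigr]+\tau(R\bar x)_f,\label{e:M}\\
\tilde\sigma=\frac{\sigma}{1+\nu\lambda},\qquad u=\frac{\mu(1-S)}{d},\qquad
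\tau=\frac{\lambda(1-\nu\pi)e}{(1+\nu\lambda)d}.\notag
\end{gather}
If $S=1$, then $u=0$ and the rival average is not needed. By \eqref{e:gamma}, $0\le u\le\gamma\le1/(1-s_f)$. By \eqref{e:gamma} and $e\le(1+\nu)(1-\sigma S)$, we have $0<\tau\le\lambda(1+\nu)/(1+\nu\lambda)=1-\tilde\sigma$.

\paragraph{Part (i).} Here $u\in[0,3/2]$. Choose weights $\omega\in[1/3,1]$, constant on groups, as follows. If no group has more than half of a nest, all weights in that nest are one. If a group has conditional share $L>1/2$, its weight is one and the other groups in the nest have weight $(2-L)/(3L)$. I claim that every group satisfies
\begin{equation}\label{e:weights}
S\bigl[\,|1-u|\,\omega_{fg}+u\,\bar\omega_{-f,g}\bigr]\le\omega_{fg}.
\end{equation}
The left side is convex in $u$, and the inequality holds at $u=0$. At $u=3/2$ it becomes $3S\bar\omega_{-f,g}\le(2-S)\omega_{fg}$. With unit weights this says $S\le1/2$. For a group with share $L>1/2$ it holds with equality. For any other group in that nest, $S\le1-L$ and $\bar\omega_{-f,g}\le1$, so it is enough that
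\[
3(1-L)\le(1+L)\frac{2-L}{3L}.
\]
This is equivalent to $L(1-L)\le1/4$, which proves \eqref{e:weights}.

Now $(R\bar\omega)_f\le(R\one)_f<\bar s\le3\bar s\,\omega_j$. Together with \eqref{e:M} and \eqref{e:weights}, this gives
\[
(|M|\omega)_j<\bigl[\tilde\sigma+3\bar s(1-\tilde\sigma)\bigr]\omega_j\le\eta\,\omega_j .
\]
By \eqref{e:jacobi}, $\rho(T)<\eta\le1$. Since $\omega\in[1/3,1]$, $\|T^{K+1}\|\le3\eta^{K+1}$, and \eqref{e:diag} gives the error bound.

\paragraph{Parts (ii) and (iii).} Let $\nu=0$ and give every nest the parameter $\sigma$. Each of two firms $f=1,2$ has a product that is alone in its nest, with share $q_f$, where $q_1+q_2<1$. A third nest has share $\varepsilon$ and contains $n$ products of each firm, all with equal shares. By Lemma~\ref{l:markup}(iii), this is an equilibrium outcome. The matrix $A$ is invertible because $M_{jj}\le\sigma<1$.

Let $\varepsilon\to0$. Then $\mu_f\to1/(1-q_f)$, and the columns of $R$ that belong to the third nest vanish. Thus $T$ tends to a block triangular matrix. The block for the third nest preserves the vectors that are constant on groups. By \eqref{e:M}, its action on those vectors tends, as $n\to\infty$, to
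\[
\frac\sigma2\begin{pmatrix}1-u_1&u_1\\ u_2&1-u_2\end{pmatrix},\qquad u_f=\frac1{(1-q_f)(2-\sigma)} .
\]
If this matrix has an eigenvalue below $-1$, continuity of eigenvalues gives $\rho(T)>1$ for large $n$ and then small $\varepsilon$.

For (ii), take $q_1=q_2=q$ with $1/3<q<\min\{s,1/2\}$. The vector $(1,-1)$ has eigenvalue $\frac\sigma2(1-2u_1)$. As $\sigma\to1$ this tends to $\frac12-\frac1{1-q}<-1$. For small $\varepsilon$, $\bar s\le s$. At fixed shares $T$ is continuous in $\nu$, which gives the CES statement.

For (iii), the off-diagonal entries are positive, so the eigenvalues are real and the smaller one is at most $\frac\sigma2(1-u_1)$. This tends to $-\infty$ as $q_1\to1$. \qed

\subsection{Proof of Proposition~\ref{p:mixed}}\label{a:mixed}

\paragraph{Part (i).} Logit probabilities have bounded derivatives, so we may differentiate under the expectation. Fix $j\in f$, and write $m_l=p_l-c_l$, $S_i=\sum_{l\in f}s_{il}$, and $\pi_i=\sum_{l\in f}s_{il}m_l$. The first-order condition is $\mathbb E[s_{ij}(1-m_j+\pi_i)]=0$, or $m_j-1=\mathbb E_j[\pi_i]$.

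Let $U_{jl}=\mathbb E_j[s_{il}]$ if $j$ and $l$ have the same owner, and zero otherwise. Then $m=\one+Um$ and $\|U\|=\theta$. Therefore
\[
0<m_l-1\le b:=\frac\theta{1-\theta}\le\frac12\quad\text{for all } l,\qquad \pi_i\ge S_i .
\]
For a price change $x$, let $X_i=\sum_ks_{ik}x_k$. Then $ds_{ij}=s_{ij}(X_i-x_j)$ and $d\pi_i=\pi_iX_i-\sum_{l\in f}s_{il}(m_l-1)x_l$. Differentiating the first-order condition and dividing by $s_j$ gives $J=M-I$ and $\Lambda=I-U$, where
\begin{equation}\label{e:Mmixed}
M_{jk}=\mathbb E_j[s_{ik}k_{ik}^{\,j}],\qquad k_{ik}^{\,j}=2\pi_i-(m_j-1)-\mathbf 1\{k\in f\}(m_k-1).
\end{equation}
Abbreviate $\kappa_{ik}=k_{ik}^{\,j}$, and use the same definition for the outside option $k=0$. Then
\[
\sum_{k\ge0}s_{ik}\kappa_{ik}=\pi_i-(m_j-1)+S_i,
\]
whose $\mathbb E_j$-average is $\mathbb E_j[S_i]$. The negative parts satisfy
\[
\sum_{k\ge0}s_{ik}\kappa_{ik}^-\le(1-S_i)(b-2S_i)^++2S_i(b-S_i)^+\le b(1-S_i).
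\]
The second inequality is equivalent to $2S_i(b-S_i)^+\le(1-S_i)\min\{2S_i,b\}$, which is trivial for $S_i\ge b$. For $S_i<b$ it follows from $b-S_i\le b(1-S_i)$ and $2S_ib\le\min\{2S_i,b\}$. Using $|\kappa|=\kappa+2\kappa^-$ and $2b\le1$,
\[
\mathbb E_j\Bigl[\sum_{k\ge0}s_{ik}|\kappa_{ik}|\Bigr]\le\mathbb E_j\bigl[S_i+2b(1-S_i)\bigr]\le\theta+2b(1-\theta)=3\theta .
\]
The term $k=0$ is strictly positive, because $s_{i0}>0$ and $\mathbb E_j[\kappa_{i0}]=m_j-1>0$. Hence $\|M\|<3\theta$. Apply \eqref{e:jacobi} with $\omega=\one$, and then \eqref{e:diag}. Finally, $\Psi-I=(I-M)^{-1}(M-U)$ has norm at most $4\theta/(1-3\theta)$.

\paragraph{Part (ii).} Fix $\theta\in(1/3,1/2)$ and $\ell\in(\theta,1)$, and take $n$ symmetric single-product firms with markup $m=1/(1-\theta)$. Choose tastes so that, at these prices, there are two kinds of consumer. A shopper buys each product with probability $1/(n+1)$. A consumer loyal to $j$ buys $j$ with probability $\ell$ and each other product with probability $n^{-3}$. All loyal types have equal mass. For large $n$, that mass can be chosen so that $\mathbb E_j[s_{ij}]=\theta$, and then the first-order conditions hold.

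As $n\to\infty$, a fraction $w=\theta/\ell$ of the buyers of $j$ are loyal to $j$ and the rest are shoppers. By \eqref{e:Mmixed},
\[
1-M_{jj}\to m\bigl[1-\theta-2\theta(\ell-\theta)\bigr],\qquad \sum_{k\ne j}M_{jk}\to-m\theta(1-w).
\]
The first limit exceeds $1-2\theta>0$, so the second-order conditions are strict for large $n$. By symmetry, the eigenvalues of $I-M$ are $1-M_{jj}-\sum_{k\ne j}M_{jk}$ and $1-M_{jj}+M_{12}$. Both are positive for large $n$, so $\Psi$ exists and is invertible. The vector $\one$ is an eigenvector of $T$, and its eigenvalue tends to
\begin{equation}\label{e:eig}
-\frac{\theta(1-\theta/\ell)}{1-\theta-2\theta(\ell-\theta)} .
\end{equation}
As $\ell\to1$ this tends to $-\theta/(1-2\theta)<-1$, which proves the first claim.

Now take $\theta=0.34$ and $\ell=0.985$. The numerator in \eqref{e:eig} exceeds $0.2226$ and the denominator is $0.2214$, so the expansion diverges for large $n$. It remains to check global optimality. Changing a firm's price by $t$ multiplies its profit by $(1+0.66t)D_n(t)$, where
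\[
D_n(t)=\mathbb E_j\Bigl[\frac1{s_{ij}+(1-s_{ij})e^t}\Bigr].
\]
We need $F_n(t):=1/D_n(t)-1-0.66t\ge0$ for all $t$. On compact sets, $F_n$ and its first two derivatives converge uniformly to those of
\[
F(t)=\frac{Y(0.985+0.015Y)}{0.645+0.355Y}-1-0.66t,\qquad Y=e^t .
\]
Differentiation gives, with exact decimal coefficients,
\[
F'(t)=\frac{(Y-1)(0.005325\,Y^2-0.0585015\,Y+0.2745765)}{(0.645+0.355Y)^2}.
\]
The quadratic has no real root, since $0.0585015^2<0.0035$ and $4(0.005325)(0.2745765)>0.0058$. Hence $F>0$ away from zero and $F''(0)>0$. Because $F_n(0)=F_n'(0)=0$, it follows that $F_n\ge0$ on any fixed compact set for large $n$. For $t\le-1/0.66$, $F_n>0$ trivially. For large $t$, $F_n>0$ uniformly in $n$, because $1/D_n(t)\ge0.015e^t$. The prices are therefore a Nash equilibrium for large $n$. \qed

\subsection{Proof of Proposition~\ref{p:small}}\label{a:small}

Let $x=\Psi h$. Since $a=\gamma a^*$, equation \eqref{e:group} can be rewritten as
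\[
\bar x_{fg}=v_{fg}+a^*_{fg}(X_g-\bar x_{fg}),\qquad
v_{fg}=\bar h_{fg}+\Bigl(1-\frac1{\gamma_{fg}}\Bigr)(\bar x_{fg}-\bar h_{fg})+\frac{\beta_{fg}y_f}{\gamma_{fg}} .
\]
By \eqref{e:Pchar} with $a^*$ in place of $a$, $\bar x=P^*v$. Thus $(\Psi h-\Psi^*h)_j=(P^*(v-\bar h))_{fg}$ for $j\in fg$.

Put $C=\|\bar x\|+\|h\|$. By \eqref{e:rows}, $|y_f|\le s_fC$. Using $1/\gamma_{fg}\ge1-s_f$,
\[
|v_{fg}-\bar h_{fg}|\le\Bigl(1-\frac{1-s_f}{\gamma_{fg}}\Bigr)C\le\bigl(1-(1-s_f)^2\bigr)C\le2s_fC .
\]
The operator $P^*$ takes convex combinations within nest $g$, so the error is at most $2\bar s_gC$. By \eqref{e:xbound}, $C\le\min\{2/(1-\bar s),7\}\|h\|$, which gives the bound. For a single-product logit monopolist, \eqref{e:exact} gives $\Psi=1-\bar s$, while $\Psi^*=1$. \qed

\subsection{Proof of Proposition~\ref{p:signs}}\label{a:signs}

\paragraph{Part (i).} For $h=\one$, \eqref{e:lin} gives $\bar x=\one+PBy$ and $-y=N(-y)+(W\one-R\one)$. By \eqref{e:rows} and $N\ge0$, $-y$ is strictly positive. Suppose its largest entry $Y$ belongs to firm $f$, and write $R_f=(R\one)_f$ and $W_f=(W\one)_f$. Then $Y\le R_fY+W_f-R_f$, so
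\[
Y\le\frac{W_f-R_f}{1-R_f}\le W_f\le\bar s .
\]
Every entry of $PBy$ therefore lies in $[-\bar s,0)$.

\paragraph{Part (ii).} Groups now coincide with firms, and $BW$ is diagonal with entries in $(0,1)$. By \eqref{e:fixed}, $\bar x=\Phi\bar h$, where $\Phi=(I-Q)^{-1}P(I-BW)$ is nonnegative with positive diagonal. Its row sums are below one by part (i). For $j\in f$ and $k\in f'$,
\[
\Psi_{jk}=\mathbf 1\{j=k\}+\bigl(\Phi_{ff'}-\mathbf 1\{f=f'\}\bigr)\frac{s_k}{s_{f'}},
\]
and the signs follow.

\paragraph{Part (iii).} Let $\nu=0$ and $\sigma=1-\lambda$, and take three nests, each with share $\varepsilon$. Each firm has a product that is alone in its nest. In the third nest each has one product, with conditional shares $\lambda$ for firm 1 and $1-\lambda$ for firm 2. Fix a small $\varepsilon$ and let $\lambda\to0$. The profits $\pi_1,\pi_2$ have positive limits of order $\varepsilon$. In the third nest,
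\[
a_1=O(\lambda),\qquad \beta_1=\lambda+O(\lambda^2),\qquad \lambda^2a_2\to\mu_2/4,\qquad \beta_2\to1/2 .
\]
By \eqref{e:WR}, row 1 of $R$ puts limiting weight $\varepsilon\pi_1$ on each rival product. Row 2 puts limiting weight $\varepsilon\mu_2/2$ on firm 1's product in the third nest and $\varepsilon\pi_2$ on its other product.

Consider a unit cost shock to one of firm 1's products. Let $x_1,x_2$ be the price changes in the third nest, and let $h_1$ be firm 1's cost change there. By \eqref{e:group}, the price of firm $f$'s stand-alone product changes by its own cost change plus $y_f$, and
\[
x_1=h_1+\beta_1y_1+a_1(1-\lambda)(x_2-x_1),\qquad
x_2-x_1=\frac{\beta_2y_2-x_2}{\lambda a_2}.
\]
All responses are bounded by \eqref{e:xbound}. Hence $x_2-x_1=O(\lambda)$ and $x_1=h_1+\lambda y_1+O(\lambda^2)$.

If the shock is in the third nest, then $x_1,x_2\to1$ and the direct loss $\varepsilon\lambda$ vanishes. In the limit,
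\[
y_1=\varepsilon\pi_1(1+y_2),\qquad y_2=\varepsilon\mu_2/2+\varepsilon\pi_2y_1,
\]
whose unique solution is positive. For small $\lambda$, therefore, $x_1>1$ and the price of firm 1's other product rises.

If the shock is to firm 1's stand-alone product, then $x_1,x_2\to0$. In the limit, $y_1=-\varepsilon+\varepsilon\pi_1y_2$ and $y_2=\varepsilon\pi_2(1+y_1)$. Thus
\[
\frac{x_2}{\lambda}\to y_1+\frac{2y_2}{\mu_2}=-\varepsilon+O(\varepsilon^2),
\]
which is negative for small $\varepsilon$. Firm 2 then lowers a price when firm 1's cost rises. \qed

\end{document}
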